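# Minimum Tracking Under Almost Arbitrary Noise: A Rate-Distortion Law for Every Bounded Drift

Claude

*Autonomous unpublished manuscript*

***Abstract*— A minimum point moves inside a known ball of $\mathbf R^d$ and is tracked from one noisy function value per step. The function is once differentiable, with a gradient of linear growth directed away from the minimum. Its shape and the noise may change at every step and may react to earlier measurements. For fixed constants of the problem and every law of the drift, we prove that the optimal sum of fourth powers of the errors equals Shannon's rate-distortion cost of the drift, up to a factor of order $d$ times a logarithm. Neither factor can be removed in general. The power four is forced: for every other $p\ge2$, reversing time can change the optimal error polynomially. For stationary log-concave drifts with independent identically distributed coordinates, we also find the optimal time-averaged mean-squared error in the small-error regime, up to constants independent of $d$.**

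## I. INTRODUCTION

Stochastic approximation began with the procedures of Robbins and Monro [1] and Kiefer and Wolfowitz [2]. Its randomized versions [3], [4], [5] need only one or two function values per iteration. They also tolerate noise that is neither centered nor independent in time, provided it does not depend on the current test perturbation. For a fixed smooth strongly convex function, the optimal accuracy is known [4], [6], [7].

Granichin, Gurevich and Vakhitov [8] applied randomized differences to a moving minimum and bounded the mean-squared error in terms of the increments of the drift; see also [9]. They asked for more precise bounds, for other moments of the error, and for richer drift models. Later work on bandit optimization obtained minimax rates for particular classes, defined by a variation budget [10], a number of switches [11], or smoothness in time [12]. Each of these classes has its own measure of drift.

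We ask which property of an *arbitrary* drift determines how well it can be tracked. For drift confined to a ball, the answer is the amount of information needed to describe its path. Suppose that a stationary drift takes $R(r)$ nats per step to describe with fourth-moment error $r$. Let $\mu$ be the curvature and $\sigma$ the noise level. Against the worst admissible functions and noise:

- error below $r$ is impossible if $R(r)>C\mu^2r^4/\sigma^2$;
- error $Cr$ is attained if $R(r)\le\mu^2r^4/(dK\sigma^2)$, where $K$ grows as $\ln(1/r)$, by an algorithm that does not know the law of the drift.

A finite-horizon version holds for every law, stationary or not. A description may use the whole path, whereas a tracker sees only noisy values from the past. We show that the fourth power is the only power $p\ge2$ for which the two problems are equivalent in this sense.

Two earlier works are closest. Min and Russo [13] bound Bayesian bandit regret from above by a rate-distortion function, using the ratio of squared expected regret to information gain. Their lower bound concerns a particular family of problems. Here the bounds hold in both directions for each drift law, and the functions and noise need no statistical model. Raginsky and Rakhlin [14] showed that in static optimization small errors limit the information gained, and our lower bound develops this idea. The result may also be compared with data-rate theorems for communication-limited linear systems [15], [16]. It is a counterpart of Duncan's identity [17], which relates causal squared error in white noise to mutual information and makes that error invariant under time reversal [18].

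The algorithm uses the spherical gradient estimate [19], linear updates of weights [20] and specialists that may abstain [21]. A combination of spherical estimates with sleeping experts appears in [11]. The new element is a nested family of centers, one for each perturbation size, all sharing the same weights.

Section II states the problem and Section III describes the algorithm. Section IV contains the conditions and theorems, and Section V gives examples. The proofs are in the appendix.

## II. PROBLEM STATEMENT

Let $B=\{x\in\mathbf R^d:\|x\|\le D\}$. The *drift* is a sequence $\theta=(\theta_1,\theta_2,\dots)$ of points of $B$. It is fixed, or drawn from a law $P$, before the measurements begin. The point $\theta_n$ minimizes an unknown continuously differentiable function $f_n:\mathbf R^d\to\mathbf R$.

At step $n$ an algorithm produces an estimate $\hat\theta_n$ and a measurement point $x_n\in\mathbf R^d$. It then observes
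$$y_n=f_n(x_n)+v_n.\tag{1}$$
Both $\hat\theta_n$ and $x_n$ are functions of $y_1,\dots,y_{n-1}$ and a private random seed $\omega$. We include the minimum value in the noise $v_n$, so that $f_n(\theta_n)=0$. A rule for choosing the pairs $(f_n,v_n)$ is called an *environment*.

*The goal* is to keep the errors $e_n=\hat\theta_n-\theta_n$ small in every environment.

## III. ALGORITHM

The algorithm uses the constants $\mu,M,\sigma$ of conditions **(A)–(C)** below, with $\kappa=M/\mu$. Its inputs are a power $p\ge2$, a resolution $r\in(0,D]$, and a probability measure $\pi$ on candidate paths $u=(u_1,u_2,\dots)$ in $B$.

Put $r_j=2^{-j}D$, and let $J$ be the least $j\ge1$ with $r_j\le r$. For $1\le j\le J$ define
$$\beta_j=\frac{r_j}{16\kappa},\qquad S_j=\sigma+9Mr_j^2,\qquad \gamma_j=\frac{\mu r_j\beta_j}{S_j},$$
$$W=\sum_{j=1}^J\frac{r_j^p}{\gamma_j^2},\qquad q_j=\frac{r_j^p}{W\gamma_j^2}.$$
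The algorithm maintains a probability measure $w_n$ on paths, starting from $w_1=\pi$. Step $n$ has three parts.

*1. Centers.* Set $c_0=0$ and let $A_0$ be the set of all paths. For $j=1,\dots,J$, let $c_j$ be the point nearest to $c_{j-1}$ among the minimizers of
$$c\mapsto\int_{A_{j-1}}\big(\|u_n-c\|-r_j/2\big)_+^2\,w_n(du),\tag{2}$$
and put $A_j=\{u\in A_{j-1}:\|u_n-c_j\|\le r_j\}$. Output $\hat\theta_n=c_J$.

*2. Measurement.* Independently draw an index $j=j_n$ with probabilities $q_j$ and a vector $\Delta_n$ uniform on the unit sphere. Measure at $x_n=c_j+\beta_j\Delta_n$.

*3. Update.* With $z=u_n-c_j$, define
$$\psi_j(u)=\mathbf 1_{A_{j-1}}(u)\,\frac{(\|z\|-r_j/2)_+}{4r_j}\,\frac z{\|z\|},$$
where $\psi_j(u)=0$ if $z=0$. Set
$$w_{n+1}(du)=\Big(1-\frac{\gamma_j}{60}\tanh\Big(\frac{y_n}{S_j}\Big)\langle\psi_j(u),\Delta_n\rangle\Big)w_n(du).\tag{3}$$

We check that these steps are well defined. For $u\in A_{j-1}$, the point $u_n$ lies in the ball of radius $r_{j-1}$ about $c_{j-1}$. Projection onto this ball does not increase the convex function (2). Hence $c_j$ exists, and
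$$\|c_j-c_{j-1}\|\le r_{j-1},\qquad \|u_n-c_j\|\le4r_j\ \text{ on }A_{j-1},\qquad\|\psi_j\|\le1.\tag{4}$$
The first-order condition for (2) is $\int\psi_j\,dw_n=0$. Since $\gamma_j\le1$, the factor in (3) lies in $[1/2,3/2]$. Thus $w_{n+1}$ is again a probability measure.

## IV. ACCURACY OF ESTIMATES

Let $0<\mu<M$ and $\sigma>0$. All environments are assumed to satisfy the following conditions.

**(A)** $\langle\nabla f_n(x),x-\theta_n\rangle\ge\mu\|x-\theta_n\|^2$ for all $x$.

**(B)** $\|\nabla f_n(x)\|\le M\|x-\theta_n\|$ for all $x$.

**(C)** Conditionally on $\theta$ and on steps $1,\dots,n-1$, we have $|v_n|\le\sigma$ with probability at least $1/2$.

**(D)** The pair $(f_n,v_n)$ is chosen from $\theta$, the earlier pairs $(x_t,y_t)$ and the environment's own randomness, without access to $x_n$ or $\omega$.

Some notes are in order. 1) Condition **(A)** is that of [8], and **(B)** follows from a Lipschitz gradient. Convexity is not required. Integration along rays gives
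$$\tfrac\mu2\|x-\theta_n\|^2\le f_n(x)\le\tfrac M2\|x-\theta_n\|^2.$$
2) Condition **(C)** covers unknown bounded noise, Gaussian noise and outliers of any size. 3) Unlike [8], we confine the drift to a ball and omit the averaging variable inside the function. On the other hand, we impose no further bound on the speed of the drift or on the change from $f_{n-1}$ to $f_n$.

**Definition.** For a law $P$ on $B^T$, the *optimal cumulative error* is
$$V_p(P)=\inf_{\text{algorithms}}\ \sup_{\text{environments}}\ E\sum_{n=1}^T\|e_n\|^p.$$
On an infinite horizon, the *averaged error* is
$$L_p=\limsup_{T\to\infty}\Big(\frac1T\sum_{n=1}^TE\|e_n\|^p\Big)^{1/p}.$$

We write $I$ for mutual information and $\mathrm{KL}$ for relative entropy, both in nats. Put
$$\rho=\sqrt{\sigma/\mu},\qquad K(r)=\ln(2D/r)+(D/\rho)^4.$$
Unless stated otherwise, the positive constants $c,C$ depend only on $\kappa$ and $p$.

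**Theorem 4.1.** For every $T$, every path $\theta$, every environment and every probability measure $Q$ on $B^T$, the algorithm of Section III satisfies
$$E\sum_{n=1}^T\|e_n\|^p\le C\Big(Tr^p+\int\sum_{n=1}^T\|u_n-\theta_n\|^p\,Q(du)+dW\,\mathrm{KL}(Q\|\pi)\Big).\tag{5}$$
Here $\pi$ is restricted to the first $T$ steps. Moreover, $W\le C\rho^4K(r)$ for $p=4$, and $W\le C(\rho^4r^{p-4}+D^p)$ for $2\le p<4$.

The algorithm does not depend on $Q$, so $Q$ may be chosen after the whole path is known. For $p=4$, a finer resolution costs only a logarithm.

The *rate-distortion cost* of a law $P$ on $B^T$ is
$$\Lambda(P,\lambda)=\inf_U\Big\{E\sum_{n=1}^T\|U_n-\theta_n\|^4+\lambda I(\theta;U)\Big\}.$$
The infimum is over all random paths $U\in B^T$ jointly distributed with $\theta\sim P$. No causality is required.

**Theorem 4.2.** Let $P$ be any law on $B^T$, and put $r=(\Lambda(P,\rho^4)/T)^{1/4}$.

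*Then* $V_4(P)=0$ if $r=0$, and otherwise
$$c\,\Lambda(P,\rho^4)\le V_4(P)\le C\,\Lambda\big(P,dK(r)\rho^4\big)\le C\,dK(r)\,\Lambda(P,\rho^4).\tag{6}$$
One environment forces the lower bound on all algorithms. Its functions are $\mu$-strongly convex with $M$-Lipschitz gradients, and its noise is i.i.d. Gaussian.

The cost $\Lambda$ does not depend on the order of the time steps. So any fixed permutation of time changes $V_4$ by a factor of at most $CdK(r)$, even if it turns a slow motion into a sequence of jumps.

If the noise must satisfy $|v_n|\le\sigma$ surely, the proof gives the lower bound
$$c\,\Lambda\big(P,\rho^4/\ln(2T/\eta)\big)-16\eta TD^4\qquad\text{for every }\eta\in(0,1).\tag{7}$$

For a stationary drift, define the *rate-distortion function*
$$R(r)=\inf_{T,U}\Big\{\frac1TI(\theta_1,\dots,\theta_T;U):\ \frac1T\sum_{n=1}^TE\|U_n-\theta_n\|^4\le r^4\Big\}.$$

**Theorem 4.3.** Let $0<r\le D$.

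(a) For every stationary drift there is an environment in which $L_4<r$ is possible only if $R(r)\le C(r/\rho)^4$.

(b) One algorithm attains $L_4\le Cr$ in every environment, simultaneously for all stationary drifts with $R(r)\le(r/\rho)^4/(dK(r))$.

We next examine whether the form of (6) can be improved. Here and in Theorem 4.4, constants may depend on $\mu,M,\sigma,D,p$, but not on $d$ or $T$. If $P$ is supported on at most $N$ paths, then $\Lambda(P,\lambda)\le\lambda\ln N$. For $N,T\ge2$, inequality (5) with $r=DT^{-1/4}$ gives $V_4(P)\le Cd\ln T\ln N$.

**Theorem 4.4.**

(a) For every $d$ there is a law on $N=2^d$ paths, with $T\le Cd^2$, such that $V_4(P)\ge c\,d\ln N$.

(b) For $d=1$ and arbitrarily large $T$, there are $N\ge2$ and a law on at most $N$ paths such that $V_4(P)\ge c\ln T\ln N$.

(c) Let $p\ge2$, $p\ne4$ and $d=1$. For arbitrarily large $T$, there is a law on two paths for which time reversal changes $V_p$ by a factor of at least $c\,T^{|p-4|/5}/\ln T$.

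Thus neither $d$ nor the logarithm can be deleted from the upper bound. A factor $d$ cannot be added to the lower bound either, since a drift along a known line is a one-dimensional problem. By (c), a characterization of $V_p$ up to logarithms, valid for all drifts, cannot be invariant under time reversal when $p\ne4$. This excludes the usual covering numbers and rate-distortion functions.

The mean-squared error studied in [8] can still be determined for regular drifts, and then both gaps disappear. Let the coordinates of $\theta$ be independent copies of a stationary scalar process $\zeta$ with $|\zeta_n|\le D/\sqrt d$. Let $z_n=\zeta_n+\sqrt\tau\,\xi_n$, where the $\xi_n$ are standard Gaussian, independent of each other and of $\zeta$. Define
$$\Pi(\tau)=\lim_{n\to\infty}E\big(\zeta_n-E[\zeta_n\mid z_1,\dots,z_{n-1}]\big)^2,\qquad \Pi_*=\sup_{\tau>0}\min\{\Pi(\tau),\rho^4/\tau\}.$$

**Theorem 4.5.** Assume that the finite-dimensional distributions of $\zeta$ have log-concave densities.

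*Then* there are constants $c,C$, depending only on $\kappa$ and an upper bound for $D/\rho$, such that $\Pi_*\le c\rho^2$ implies
$$c\,d\,\Pi_*\le\inf_{\text{algorithms}}\ \sup_{\text{environments}}L_2^2\le C\,d\,\Pi_*.$$

Tracking such a drift is therefore as hard as predicting it from direct observations in white noise. The equivalent noise variance is set by the balance $\tau\,\Pi(\tau)\approx\sigma^2/\mu^2$.

## V. EXAMPLES

*An arbitrary set of paths.* Let $\Theta\subset B^T$ be nonempty, and give it the metric $(T^{-1}\sum_n\|u_n-\theta_n\|^4)^{1/4}$. Let $H(\varepsilon)$ be the logarithm of the size of a largest $\varepsilon$-separated subset. For $0<\varepsilon\le D$, the optimal worst-case error over $\Theta$ satisfies
$$c\min\{T\varepsilon^4,\ \rho^4(H(\varepsilon)-2)\}\le V_4(\Theta)\le C\{T\varepsilon^4+dK(\varepsilon)\rho^4H(\varepsilon)\}.$$
For the upper bound, take $\pi$ uniform on the subset and $Q$ a point mass in (5). For the lower bound, take $P$ uniform on it in (6). Either $U$ is at distance at least $\varepsilon/2$ from $\theta$ with probability at least $1/2$, or Fano's inequality gives $I(\theta;U)\ge H(\varepsilon)/2-\ln2$.

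*Fast motion with unknown dynamics.* Let $\theta_{n+1}=\Psi(\theta_n)$ be stationary, where $\Psi:B\to B$ has Lipschitz constant $e^h$ with $h\ge0$. The minimum may cross the ball at every step, in which case bounds based on speed or path length say nothing. However, specifying $\theta_1$ within $re^{-hT}$ specifies $T$ steps within $r$, so $R(r)\le dh$. By Theorem 4.3, an algorithm that does not know $\Psi$ attains $L_4\le Cr$ whenever $r^4\ge d^2hK(r)\rho^4$.

*Linear drift models.* Theorem 4.5 applies to nonzero moving averages $\zeta_n=\sum_ka_k\eta_{n-k}$ of independent variables uniform on $[-1,1]$, with $\sum_k|a_k|\le D/\sqrt d$. These include the autoregressive drift model discussed in [8], with a stable scalar coefficient and uniform innovations.

## VI. CONCLUSION

For drift in a known ball, the optimal fourth-power tracking error under almost arbitrary noise is given by the rate-distortion cost of the drift, up to a factor $d$ and a logarithm. No theorem of this form can dispense with either factor or use another power $p\ge2$.

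Three limitations remain. The errors are summed or averaged over time rather than bounded at each instant. Unbounded drift is not covered. The algorithm integrates over a measure on paths, and we make no claim of computational efficiency. It would also be interesting to find the critical power for functions of smoothness $b>2$. The static rates of [4] suggest $2b/(b-1)$, which we have not proved.

## VII. APPENDIX

*Lemma 1.* Fix $\theta$, an environment, a path $u$ and a step $n$. Put $\delta=\|u_n-\theta_n\|$. Let $\Gamma_n(u)$ be the expected logarithm of the factor in (3), given steps $1,\dots,n-1$. Then, for a constant $C_0=C_0(\kappa,p)>0$,
$$\|e_n\|^p\le C(r^p+\delta^p)+C_0\,dW\,\Gamma_n(u).$$

*Proof.* Write $\Gamma_n(u)=\sum_jq_jG_j$, where $G_j$ is the same expectation given $j_n=j$. Abbreviate $\psi_j=\psi_j(u)$. If $\psi_j=0$, then $G_j=0$. Otherwise $z=u_n-c_j$ satisfies $r_j/2<\|z\|\le4r_j$.

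Let $X$ be uniform in the ball of radius $\beta_j$ about $c_j$. For a continuously differentiable $g$, the divergence theorem gives
$$E\{g(c_j+\beta_j\Delta_n)\Delta_n\}=\frac{\beta_j}dE\nabla g(X).$$
By **(D)**, we may apply this conditionally on $(f_n,v_n)$ to $g=\tanh((f_n+v_n)/S_j)$. Put
$$h=-\frac{\langle\nabla f_n(X),z\rangle}{\|z\|},\qquad b=\cosh^{-2}\Big(\frac{f_n(X)+v_n}{S_j}\Big)\in(0,1].$$
We have $\ln(1-t)\ge-t-t^2$ for $|t|\le1/2$, and $E\langle\psi_j,\Delta_n\rangle^2=\|\psi_j\|^2/d\le\|\psi_j\|/d$. Therefore
$$G_j\ge\frac{\gamma_j^2\|\psi_j\|}d\Big(\frac{E\{bh\}}{60\mu r_j}-\frac1{3600}\Big).\tag{8}$$

Suppose first that $\delta\le\beta_j$. Then $X-\theta_n$ differs from $-z$ by a vector of norm at most $2\beta_j\le\|z\|/(4\kappa)$. So $t=\|X-\theta_n\|$ satisfies $3\|z\|/4\le t\le33r_j/8$. By **(A)** and **(B)**,
$$\|z\|h\ge\mu t^2-\frac{Mt\|z\|}{4\kappa}=\mu t\Big(t-\frac{\|z\|}4\Big)\ge\frac38\mu\|z\|^2.$$
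Hence $h\ge3\mu r_j/16$ at every point $X$. Also $0\le f_n(X)\le9Mr_j^2$, so $b\ge\cosh^{-2}1>2/5$ whenever $|v_n|\le\sigma$. Condition **(C)** gives $E\{bh\}\ge3\mu r_j/80$, and (8) yields
$$G_j\ge\frac{\gamma_j^2\|\psi_j\|}{2880\,d}.$$

Suppose now that $\delta>\beta_j$. Then $r_j<16\kappa\delta$ and $|h|\le M(4r_j+2\delta)\le C\mu\delta$. So (8) yields $G_j\ge-C\gamma_j^2\delta/(dr_j)$.

Since $q_j\gamma_j^2=r_j^p/W$, summing a geometric series over the indices of the second kind gives
$$dW\,\Gamma_n(u)\ge\frac1{2880}\sum_{j:\ \beta_j\ge\delta}r_j^p\|\psi_j\|-C\delta^p.\tag{9}$$

If $u\in A_J$, then $\|e_n\|\le r+\delta$. Otherwise let $j$ be the first index with $u\notin A_j$. Then $\|\psi_j\|\ge1/8$. By (4), $\|c_J-c_j\|\le2r_j$, so $\|e_n\|\le6r_j+\delta$. Either $r_j<16\kappa\delta$, or this $j$ occurs in the sum in (9). In all cases
$$\|e_n\|^p\le C\Big(r^p+\delta^p+\sum_{j:\ \beta_j\ge\delta}r_j^p\|\psi_j\|\Big).$$
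Substituting (9) proves the lemma. □

*Proof of Theorem 4.1.* Let $Z(u)$ be the product of the first $T$ factors in (3). Since $\int Z\,d\pi=1$, Jensen's inequality gives $\int\ln Z\,dQ\le\mathrm{KL}(Q\|\pi)$ for every realization. Also $E\ln Z(u)=\sum_nE\Gamma_n(u)$. Sum Lemma 1 over $n$, take expectations and integrate with respect to $Q$. This gives (5).

Finally, $\gamma_j^{-1}=16\kappa(\rho^2/r_j^2+9\kappa)$, so $W\le C\sum_j(\rho^4r_j^{p-4}+r_j^p)$. The bounds on $W$ follow from $r_J\ge r/2$ and $J\le\log_2(2D/r)$. □

The lower bounds use local perturbations of a quadratic, as in [4], [6], [7]. Put $\nu=(\mu+M)/2$. Fix a smooth, even, compactly supported $\chi:\mathbf R\to[0,1]$, equal to 1 on $[-1,1]$, such that both
$$\tfrac12(t-\chi(t))^2\qquad\text{and}\qquad\tfrac12t^2-t\chi(t)$$
have second derivatives in $[\mu/\nu,M/\nu]$. Such a function exists: for a fixed cutoff $\chi_0$ and $\chi(t)=\chi_0(t/k)$, both second derivatives equal $1+O(1/k)$ uniformly in $t$.

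Put $\varphi_a(t)=\frac12(t-a\chi(t/a))^2$ for $a\ne0$, and $\varphi_0(t)=t^2/2$. Then $\varphi_a(a)=0$ and $|\varphi_a-\varphi_0|\le Ca^2$ everywhere. Given reference points $m_n$, consider the environment
$$f_n(x)=\nu\sum_{i=1}^d\varphi_{\theta_n^i-m_n^i}(x^i-m_n^i),\qquad v_n\sim\mathcal N(0,\sigma^2)\ \text{i.i.d.},\tag{10}$$
where superscripts denote coordinates. The Hessian of $f_n$ has eigenvalues in $[\mu,M]$, and its minimum $0$ is attained at $\theta_n$. Thus **(A)–(C)** hold.

*Lemma 2.* In (10), let $m_n$ be a function of the earlier pairs $(x_t,y_t)$. Put $Y=(\omega,y_1,\dots,y_T)$. There is $C_1=C_1(\kappa)$ such that, for every algorithm,
$$I(\theta;Y)\le C_1\rho^{-4}\sum_{n=1}^TE\|\theta_n-m_n\|^4.$$
If the coordinate paths $\theta^1,\dots,\theta^d$ are independent, then also
$$I(\theta^i;Y)\le C_1\rho^{-4}\sum_{n=1}^TE(\theta_n^i-m_n^i)^4.$$

*Proof.* Mutual information is at most the expected relative entropy between the law of $Y$ given $\theta$ and any reference law independent of $\theta$. Take the law produced by the same algorithm and the same rules $m_n$ when $f_n(x)$ is replaced by $\nu\|x-m_n\|^2/2$. Given the same past, the two laws of $y_n$ are Gaussian with variance $\sigma^2$. Their means differ by at most $C\nu\|\theta_n-m_n\|^2$. The chain rule for relative entropy gives the first bound.

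For the second bound, independence gives $I(\theta^i;Y)\le I(\theta^i;Y\mid\theta^k,\ k\ne i)$. Repeat the argument conditionally on the other coordinates, replacing only the $i$-th function $\varphi$ in (10) by $\varphi_0$. □

*Proof of Theorem 4.2.* Taking $U=0$ shows that $r\le D$. Given any joint law of $(\theta,U)$, let $\pi$ be the law of $U$ and $Q$ its conditional law given $\theta$. Then $E\,\mathrm{KL}(Q\|\pi)=I(\theta;U)$. Averaging (5) and optimizing over $U$ gives, for every resolution $r'\in(0,D]$,
$$V_4(P)\le C\big(Tr'^4+\Lambda(P,dK(r')\rho^4)\big).$$
The function $\Lambda(P,\cdot)$ is nondecreasing, and $\Lambda(P,a\lambda)\le a\Lambda(P,\lambda)$ for $a\ge1$. Also $K\ge\ln2$. Taking $r'=r$ gives the upper bounds in (6). If $r=0$, let $r'\to0$.

For the lower bound, we define the points $m_n$ in (10) recursively. Suppose that $m_1,\dots,m_{n-1}$ are already defined. The posterior law of $\theta$ given $(\omega,y_1,\dots,y_{n-1})$ is proportional to
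$$P(d\theta)\prod_{t<n}\exp\big(-(y_t-f_t(x_t))^2/(2\sigma^2)\big),$$
with $f_t$ built from $\theta_t$ and $m_t$. It depends only on the earlier pairs $(x_t,y_t)$, and not otherwise on the algorithm or its seed. Let $m_n\in B$ be the unique minimizer of the posterior mean of $\|\theta_n-m\|^4$. This defines one environment satisfying **(D)**.

For every algorithm, $E\|\theta_n-m_n\|^4\le E\|e_n\|^4$ by the choice of $m_n$. The path $m=(m_1,\dots,m_T)$ is a function of $Y$, so Lemma 2 gives
$$I(\theta;m)\le C_1\rho^{-4}\sum_{n=1}^TE\|e_n\|^4.\tag{11}$$
Taking $U=m$ yields $\Lambda(P,\rho^4)\le(1+C_1)\sum_nE\|e_n\|^4$.

To obtain (7), use this construction with noise variance $\sigma^2/(2\ln(2T/\eta))$, and clip the noise to $[-\sigma,\sigma]$. Clipping changes the run with probability at most $\eta$. Projecting the estimates onto $B$ does not increase their errors, and the total loss is then at most $16TD^4$. □

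*Proof of Theorem 4.3.* (a) The environment just constructed does not depend on $T$. If $L_4<r$, then for large $T$ the path $m$ has average distortion at most $r^4$. By (11), its information per step is at most $C_1(r/\rho)^4$.

(b) Fix a finite $r$-net $F\subset B$. Enumerate all pairs consisting of a block length $l$ and a law on $F^l$ with positive rational probabilities. Let $\pi_k$ generate independent blocks from the $k$-th law. Run the algorithm with $p=4$ and $\pi=\sum_{k\ge1}2^{-k}\pi_k$.

Put $a=(r/\rho)^4/(dK(r))$ and suppose that $R(r)\le a$. For some $l$, the first $l$ steps have a description $U$ with average distortion at most $r^4$ and information at most $2la$. Round $U$ to $F^l$. The distortion becomes at most $16r^4$, and the information does not increase. Choose $k$ so that the law of the rounded $U$ has relative entropy at most $la$ with respect to the $k$-th block law.

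Given $\theta$, let $Q$ apply this randomized description independently to consecutive blocks. For $T$ divisible by $l$, stationarity gives
$$E\,\mathrm{KL}(Q\|\pi)\le k\ln2+3Ta.$$
Now (5) yields $L_4^4\le C(r^4+d\rho^4K(r)a)\le Cr^4$. □

*Proof of Theorem 4.4.* We begin with an observation. Suppose that the coordinate paths are independent, and that $\theta^i_n=s\epsilon$, with one fair sign $\epsilon$, during the first
$$n_s=\big\lceil\rho^4/(4C_1s^4)\big\rceil$$
steps. Use (10) with $m_n=0$. By Lemma 2, the data available at any step $n\le n_s$ contain at most $1/4$ nats about $\epsilon$. By Pinsker's inequality, the posterior mean of $\epsilon$ has second moment at most $1/2$. Hence
$$E(e_n^i)^2\ge s^2/2\qquad(n\le n_s).\tag{12}$$

(a) Let $\theta_n$ be constant in time and uniform on $\{-s,s\}^d$, with $s=D/\sqrt d$ and $T=n_s$. By (12) and Jensen's inequality, $E\|e_n\|^4\ge D^4/4$. So $V_4\ge TD^4/4\ge cd^2$.

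(b) We first treat a drift with independent values. We then replace it by a small list of paths, using the soft-covering method [22] uniformly over all algorithms.

Let $k$ be large. Put
$$a=\min\{D,\sqrt{\sigma/M}\},\qquad s_j=2^{-j}a\quad(1\le j\le k),\qquad s=s_k,\qquad T=k16^k.$$
Thus $Ts^4=ka^4$. Under a law $\bar P$, let the $\theta_n$ be independent, equal to $s_j$ with probability $(s/s_j)^4/2$, and equal to 0 with the remaining probability.

For $\theta_n=u$, put $h(u,x)=-\nu ux\chi(x/u)$, with $h(0,x)=0$, and let
$$f_n(x)=\tfrac\nu2x^2+h(u,x)+\tfrac\nu2u^2,\qquad v_n=-\tfrac\nu2u^2+\tfrac\sigma2\xi_n,$$
where the $\xi_n$ are independent standard Gaussian variables. Conditions **(A)–(D)** hold by the choice of $\chi$ and because $\nu u^2\le\sigma$. The observation depends on $u$ only through $h(u,x_n)$. Since $\chi$ has compact support, for every $x$ we have
$$E\,h(\theta_n,x)^2=\frac{\nu^2s^4}2\sum_j(x/s_j)^2\chi(x/s_j)^2\le Cs^4.$$

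Fix an algorithm. Under $\bar P$, the value $\theta_n$ is independent of $(x_n,\hat\theta_n)$. The argument of Lemma 2, with $h=0$ in the reference law, gives $I(\theta;Y)\le CTs^4\le Ck$.

For a path $u$, let $G(u,Y)$ be the density of the law of $Y$ given $\theta=u$ with respect to its unconditional law $\bar P_Y$. Then $E\ln G(\theta,Y)\le Ck$, and $E(\ln G)_-\le E\,G^{-1}\le1$. By Markov's inequality there is $H=e^{Ck}$, independent of the algorithm, such that $G(\theta,Y)\le H$ with probability at least $3/4$.

The intervals $(3s_j/4,5s_j/4)$ are disjoint, so $\hat\theta_n$ lies in at most one of them. Put $X_n=\theta_n^4\mathbf 1\{|e_n|\ge\theta_n/4\}$. Given the past, $X_n$ has mean at least $(k-1)s^4/2$ and second moment at most $s^4a^4$. The conditional means thus sum to at least $k(k-1)a^4/2$, while the centered sum has variance at most $ka^8$. Since $e_n^4\ge X_n/256$, Chebyshev's inequality shows that, for large $k$, the event
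$$\mathcal E=\Big\{\sum_ne_n^4\ge ck^2\Big\}$$
has probability at least $3/4$.

Encode a path $u$ by the indicators of its values, as a vector in $\mathbf R^{T(k+1)}$. For fixed $Y$, both $\ln G(u,Y)$ and $\sum_n(\hat\theta_n-u_n)^4$ are affine functions of this vector. So each set
$$\{u:\ G(u,Y)>t,\ (u,Y)\in\mathcal E\}$$
is an intersection of two half-spaces. Such intersections form a class of VC dimension at most $CTk$.

For a class of VC dimension $v\ge1$ and $\varepsilon\in(0,1)$, any law is approximated within $\varepsilon$ on all sets of the class by the empirical law of at most $Cv/\varepsilon^2$ points [23, Theorem 8.3.23]. Apply this to $\bar P$ with $\varepsilon=1/(4H)$. We obtain a law $P$ on at most $N=\lceil CH^2Tk\rceil$ paths, and $P$ does not depend on the algorithm.

Integrating the approximation over $t\in[0,H]$, we find that the probability of $\mathcal E$ when $\theta\sim P$ satisfies
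$$\iint G\mathbf 1_{\mathcal E}\,dP\,d\bar P_Y\ge\iint\min(G,H)\mathbf 1_{\mathcal E}\,d\bar P\,d\bar P_Y-\frac14\ge\frac14.$$
The last step holds because the double integral on the right is at least the probability of $\mathcal E\cap\{G\le H\}$ when $\theta\sim\bar P$, which is at least $1/2$. Hence $V_4(P)\ge ck^2$. Since $\ln T\le Ck$ and $\ln N\le Ck$, claim (b) follows.

(c) Let $b>0$ be small. Consider
$$\theta=\epsilon\,(D,\dots,D,b,\dots,b),$$
with a fair sign $\epsilon$ and two blocks of length $\lceil b^{-5}\rceil$. Consider also its time reversal. In either case, let $s\in\{D,b\}$ be the amplitude of the first block. We claim that
$$c\,s^{p-4}\le V_p\le C\,s^{p-4}\ln(1/b).\tag{13}$$
Since $T$ is of order $b^{-5}$, this implies (c).

The lower bound follows from (12) and Jensen's inequality. For the upper bound, output 0 during the first $l=\lceil Cs^{-4}\ln(1/b)\rceil$ steps, which lie in the first block when $b$ is small. Measure at $x_n=s\eta_n$, where the $\eta_n$ are independent fair signs. Put
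$$S=\sigma+2Ms^2,\qquad X_n=-\eta_n\tanh(y_n/S).$$
Given $\epsilon$, the past and $(f_n,v_n)$, the mean of $\epsilon X_n$ equals
$$\tfrac12\Big[\tanh\frac{f_n(-\epsilon s)+v_n}S-\tanh\frac{v_n}S\Big].$$
Since $2\mu s^2\le f_n(-\epsilon s)\le2Ms^2$, this is always nonnegative, and it is at least $cs^2$ when $|v_n|\le\sigma$.

By **(C)** and Azuma's inequality, the sign of $\sum_{n\le l}X_n$ equals $\epsilon$ except with probability at most $b^{p+5}$, if the constant in $l$ is large enough. Follow the corresponding path from then on. The expected loss is at most $ls^p+T(2D)^pb^{p+5}$, which proves (13). □

*Lemma 3.* If $(X,Z)\in\mathbf R\times\mathbf R^k$ has a log-concave density, then
$$E(X-E[X|Z])^4\le C\big(E(X-E[X|Z])^2\big)^2$$
with an absolute constant $C$.

*Proof.* We use two standard facts [24]. Marginals of log-concave functions are log-concave. A log-concave density on $\mathbf R$ with variance $v$ is bounded by $v^{-1/2}$ and has fourth central moment at most $Cv^2$. It therefore suffices to show that $Ev^2\le C(Ev)^2$ for $v=\operatorname{Var}(X|Z)$.

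Write the density as $e^{-g(x,z)}$ with $g$ convex. Introduce $S$ so that $(X,Z,S)$ has density $e^{-s}\mathbf 1\{s>g(x,z)\}$. Given $(Z,S)$, the variable $X$ is uniform on an interval. Its length $\ell=\ell(Z,S)$ is concave on its domain. Conditioning gives $v\ge E[\ell^2|Z]/12$.

The pair $(Z,S)$ has density $e^{-s}\ell(z,s)$. Hence $E[\ell^{-1}|Z]$ equals the supremum of the conditional density of $X$, which is at most $v^{-1/2}$. Jensen's inequality gives $v^2\le E[\ell^4|Z]$.

The function $t\mapsto\Pr\{\ell>t\}$ is a marginal of a log-concave function, so it is log-concave. It equals 1 at $t=0$ and is at most $1/4$ at $t=2(E\ell^2)^{1/2}$. It therefore decays exponentially beyond that point, and $E\ell^4\le C(E\ell^2)^2$. Combining these inequalities gives $Ev^2\le C(Ev)^2$. □

*Proof of Theorem 4.5.* By stationarity, the prediction errors are nonincreasing in $n$, and the information rate
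$$\iota(\tau)=\lim_{T\to\infty}T^{-1}I(\zeta;z_1,\dots,z_T)$$
exists. The function $\Pi$ is nondecreasing and $\iota$ is nonincreasing. We have
$$\iota(\tau)\le\frac{\Pi(\tau)}{2\tau}\quad(\tau>0),\qquad\iota(\tau)\ge\frac{\Pi(\tau)}{9\tau}\quad(\tau\ge D^2).\tag{14}$$
The first inequality follows from the chain rule, using a Gaussian reference centered at the predictor. For the second, let $|X|\le1$, let $\xi$ be an independent standard Gaussian variable, and let $\Phi$ be its distribution function. Pinsker's inequality for the event $\{X+\xi>0\}$ gives
$$I(X;X+\xi)\ge2\operatorname{Var}\Phi(X)\ge2\Phi'(1)^2\operatorname{Var}X\ge\tfrac19\operatorname{Var}X.$$
Apply this to $\zeta_n/\sqrt\tau$ conditionally on the earlier observations.

Suppose that $\Pi_*>0$, and put $\tau_*=\rho^4/\Pi_*$. By monotonicity and the definition of $\Pi_*$, we have $\Pi(\tau)\le\Pi_*$ for $\tau<\tau_*$ and $\Pi(\tau)\ge\Pi_*$ for $\tau>\tau_*$. For a given $\tau$, attach an independent observation sequence $z^i$ to each coordinate, and put
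$$m_n^i=E[\theta_n^i\mid z^i_1,\dots,z^i_{n-1}].$$

For the upper bound, take $\tau=\tau_*/2$, $p=2$ and $r^2=d\Pi_*\le D^2$. Let $\pi$ be the law of $m$, and let $Q$ be its conditional law given $\theta$. The limiting distortion per step is at most $d\Pi_*$. By (14), the limiting information per step is at most $d\Pi_*^2/\rho^4$. Since $W\le C\rho^4/r^2$, inequality (5) gives $L_2^2\le Cd\Pi_*$. If $\Pi_*=0$, the same argument with any $\tau$ and arbitrarily small $r$ shows that the optimal error is 0.

For the lower bound, take $\tau=\varepsilon\tau_*$, where $\varepsilon\in(0,1)$ will depend only on $\kappa$. The assumption $\Pi_*\le c\rho^2$ ensures that $\tau\ge D^2$. By (14),
$$\Pi_*\ge\Pi(\tau)\ge2\tau\,\iota(\tau)\ge2\tau\,\iota(2\tau_*)\ge\varepsilon\Pi_*/9.\tag{15}$$

Let the environment generate the sequences $z^i$ privately and use (10) with the points $m_n$ just defined. Repeat the second argument of Lemma 2 for the enlarged data $(Y,z^1,\dots,z^d)$. In the reference law, also replace the mean $\theta_n^i$ of $z_n^i$ by $\hat\theta_n^i$, which is a function of the earlier data. This gives
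$$I(\theta^i;z_1^i,\dots,z_T^i)\le\sum_{n=1}^T\Big(\frac{E(e_n^i)^2}{2\tau}+\frac{C_1}{\rho^4}E(\theta_n^i-m_n^i)^4\Big).$$

The vector $(\theta_n^i,z_1^i,\dots,z_{n-1}^i)$ has a log-concave density, so Lemma 3 applies to the last term. Sum over $i$, divide by $T$ and let $T\to\infty$. With (14), we obtain
$$\frac{d\,\Pi(\tau)}{9\tau}\le\frac{L_2^2}{2\tau}+\frac{C\,d\,\Pi(\tau)^2}{\rho^4}.$$
Here $\tau\Pi(\tau)/\rho^4\le\varepsilon$. Choosing $C\varepsilon\le1/18$ gives $L_2^2\ge d\,\Pi(\tau)/9$, and (15) completes the proof. □
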